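# Logic of the Hide and Seek Game: Schemata, Lower Bounds, Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li proved that the logic LHS of the hide and seek game is undecidable, and that its equality-free fragment LHS⁻ is decidable. In their calculus for LHS⁻, a variable may be replaced only by a formula about one player. We determine how far this restriction can be relaxed. First, we show that LHS is undecidable without any propositional variables, even on reflexive undirected graphs. Next, we prove that the schemata all of whose instances are valid in LHS form a $\Pi^0_2$-complete set, already for one letter that stands for arbitrary formulas. Hence they have no recursive axiomatization. Without equality, the unrestricted valid schemata are the theorems of $\mathsf{K\times K}$ for two agents, but form a $\Pi^0_1$-complete set for three or more. Finally, we classify all intermediate cases. Fix the number of agents, the pairs of agents that have an equality constant, and the agents that each letter may involve. Over the class of all frames, the valid schemata are then decidable or complete for one of four classes, and the connected components of a hypergraph on the agents determine which case occurs.

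## 1 Introduction

The logic LHS originates in the program of van Benthem and Liu [2] on graph games, and was developed by Li, Ghosh, Liu and Tu [17]. Its formulas are evaluated at two states of one graph. The modalities $\Box$ and $\blacksquare$ move the two players, the variables $p^l$ and $p^r$ describe their positions, and the constant $I$ says that they have met. Chen and Li [6] proved that LHS with a single relation is undecidable. For the fragment LHS⁻ without $I$ they gave a Hilbert calculus and a decision procedure, and they noted that their results carry over to more agents.

Neither logic is closed under uniform substitution: $p^l\to\blacksquare p^l$ is valid, but $p^r\to\blacksquare p^r$ is not. The substitution rule of [6] therefore replaces a variable only by a formula about the same player. This distinguishes the two logics from the product logic $\mathsf{K\times K}$ [7] and from its extension with a diagonal constant [13,16]. The exact relation between these frameworks is left open in [6].

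In this article, we ask which laws hold when a letter may stand for formulas about several players, and whether these laws can still be decided or axiomatized. Each schematic letter receives a *sort*, the set of agents that its instances may involve (Section 2). The rule of [6] corresponds to singleton sorts.

We begin by strengthening the undecidability theorem of [6]. It holds for formulas whose only atom is $I$, and on reflexive undirected graphs, the usual boards for cops and robber (Section 3). With this construction we show that one unrestricted letter makes the valid schemata of LHS $\Pi^0_2$-complete (Section 4). This is the highest complexity possible for the schemata of a recursively enumerable (r.e.) logic.

We then drop equality (Section 5). The axiomatization and decidability results of [6] extend to all signatures whose non-singleton sorts form a family of disjoint pairs. They extend no further: two overlapping pairs, or one sort with three agents, make the valid schemata $\Pi^0_1$-complete. Finally, we classify all combinations of sorts and equality constants over the class of all frames, and exactly five many-one degrees occur (Section 6). Earlier work and remaining questions are discussed in Section 7.

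## 2 Basics of Schemata for the Hide and Seek Game

**Definition 1.** A *signature* $\mathfrak s=(n,E,\Sigma)$ consists of a number $n\ge2$ of agents, a set $E$ of two-element subsets of $\{1,\dots,n\}$, and a decidable, possibly empty set $\Sigma$ of *letters*. Each letter $P$ has a non-empty *sort* $S(P)\subseteq\{1,\dots,n\}$, computable from $P$. Each agent $i$ has countably many variables $p^i$. *Schemata* are given by
$$\theta::=\top\mid p^i\mid I_{ij}\mid P\mid\neg\theta\mid\theta\wedge\theta\mid\Box_i\theta,$$
where $\{i,j\}\in E$ and $P\in\Sigma$. A *formula* is a schema without letters.

A schema is *variable-free* if it contains no $p^i$. It *involves* agent $i$ if it contains some $p^i$, $\Box_i$ or $I_{ij}$, or a letter $P$ with $i\in S(P)$. An *$A$-schema* (or *$A$-formula*) involves only agents in $A$. We write $\Diamond_i$ for the dual of $\Box_i$. As in [6], we also write $\Box,\Diamond,\blacksquare,\blacklozenge,I$ for $\Box_1,\Diamond_1,\Box_2,\Diamond_2,I_{12}$. For $n=2$, the choice $E=\{\{1,2\}\}$ gives LHS, and $E=\emptyset$ gives LHS⁻.

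**Definition 2.** A *model* $\mathfrak M=(W,R,V)$ is a frame with a valuation $V(p^i)\subseteq W$. An *interpretation* on $\mathfrak M$ assigns to each letter $P$ a set $J(P)\subseteq W^n$, membership in which depends only on the coordinates in $S(P)$. At a tuple $\bar s\in W^n$:

- $p^i$ is true iff $s_i\in V(p^i)$;
- $I_{ij}$ is true iff $s_i=s_j$;
- $P$ is true iff $\bar s\in J(P)$;
- $\Box_i\theta$ is true iff $\theta$ is true at all tuples obtained by replacing $s_i$ with a state in $R(s_i)$.

The Boolean clauses are standard.

**Definition 3.** An *instance* of a schema is obtained by uniformly replacing each letter $P$ with an $S(P)$-formula. A schema is *valid* on a class of frames if all its instances are true at all tuples of all models on these frames. Unless a class is mentioned, we mean the class of all frames. The set of valid schemata is $\mathrm{Sch}(\mathfrak s)$.

The *substitution core* of a logic is the set of its valid variable-free schemata, with infinitely many letters of sort $\{1,\dots,n\}$.

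**Proposition 1.**

1. The truth of an $A$-formula at $\bar s$ depends only on the states $s_i$ with $i\in A$ and on the submodel that they generate.
2. If an instance of $\theta$ is false in $\mathfrak M$, then $\theta$ is false in $\mathfrak M$ under some interpretation.
3. If $\theta$ is false in a finite model under some interpretation, then some instance of $\theta$ is false in a finite model.

*Proof.* Item 1 is an induction on formulas. For item 2, interpret each letter by the extension of the formula that replaces it. For item 3, take fresh variables $q^i_w$, make $q^i_w$ true only at $w$, and replace $P$ by $\bigvee_{\bar w\in J(P)}\bigwedge_{i\in S(P)}q^i_{w_i}$. ∎

Table 1 gives a calculus $\mathbf S$, in which $\alpha$ and $\beta$ range over schemata. Its theorems are true in all models under all interpretations, and so they are valid.

| | Proof system $\mathbf S$ |
|---|---|
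| (Taut) | All instances of propositional tautologies |
| (K) | $\Box_i(\alpha\to\beta)\to(\Box_i\alpha\to\Box_i\beta)$ |
| (R) | $\Box_i(\alpha\vee\beta)\leftrightarrow(\Box_i\alpha\vee\beta)$, if $\beta$ does not involve $i$ |
| (Com) | $\Box_i\Box_j\alpha\to\Box_j\Box_i\alpha$, for $i\ne j$ |
| (CR) | $\Diamond_i\Box_j\alpha\to\Box_j\Diamond_i\alpha$, for $i\ne j$ |
| (MP) | From $\alpha$ and $\alpha\to\beta$, infer $\beta$ |
| (Nec) | From $\alpha$, infer $\Box_i\alpha$ |

**Table 1.** A calculus for schemata.

The next lemma is the clean normal form of [6], with blocks of agents in place of single agents.

**Lemma 1.** Let $A_1,\dots,A_t$ partition the agents, and suppose that each atom of $\theta$ involves agents of at most one block. Then one can compute $A_b$-schemata $\theta_{ab}$ such that $\vdash_{\mathbf S}\theta\leftrightarrow\bigwedge_a(\theta_{a1}\vee\dots\vee\theta_{at})$.

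*Proof.* We use induction on $\theta$. For atoms and Boolean connectives, pass to conjunctive normal form and group the disjuncts by block, using $\bot$ for an empty group. For $\Box_i$ with $i\in A_b$, distribute the box over the conjunction. In each clause, (R) then moves the disjuncts of the other blocks out of its scope. ∎

**Definition 4.** The members of $E$ are *equality links*, and the sorts with at least two agents are *letter links*. The *components* of $\mathfrak s$ are the connected components of the hypergraph formed by all links on $\{1,\dots,n\}$. A component is

- *small* if it has no equality link and at most two agents;
- *wide* if it has no equality link and at least three agents;
- *equational* if it has an equality link but no letter link;
- *mixed* if it has links of both kinds.

Lemma 1 applies to every schema when the blocks are the components.

**Lemma 2.** Let $A_1,\dots,A_t$ be distinct components, and let $\theta_b$ be an $A_b$-schema for each $b$. If each $\theta_b$ has an instance with a (finite) countermodel, then so has $\theta_1\vee\dots\vee\theta_t$. Hence this disjunction is valid iff some $\theta_b$ is valid.

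*Proof.* The schemata share no letters, so the substitutions can be combined. Take the disjoint union of the countermodels, and place the agents of $A_b$ as in the $b$-th one. By Proposition 1(1), all disjuncts are false. ∎

Hardness and completeness always refer to computable many-one reductions. For the recursion theory used below, see [20].

## 3 Undecidability of LHS without Variables

A *board* is a reflexive and symmetric frame. All states of all boards are bisimilar in the basic modal sense, so a single player cannot distinguish them without variables. We show that two players can distinguish enough of them to encode tilings.

**Theorem 1.** Let $\mathcal C$ be any class of frames that contains all countable boards. Satisfiability on $\mathcal C$ is $\Pi^0_1$-hard for variable-free LHS-formulas.

A *tiling system* $\mathbb T=(D,H,U,d_0)$ consists of a finite set $D$, relations $H,U\subseteq D\times D$ and a tile $d_0\in D$. A *tiling* is a map $\tau:\mathbb N^2\to D$ such that $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in U$ for all $x,y$. It is *anchored* if $\tau(0,0)=d_0$. The existence of an anchored tiling is $\Pi^0_1$-complete [4, Sect. 3.1].

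A *code* is a pair $(d,a)\in D\times\mathbb Z_5$. We identify the codes with the numbers $1,\dots,N$, and define two relations on them:

- $(d,a)\prec_\rightarrow(d',a')$ iff $(d,d')\in H$ and $a'=a+1$;
- $(d,a)\prec_\uparrow(d',a')$ iff $(d,d')\in U$ and $a'=a+2$.

A *hub model* is a model with a symmetric relation and a state $s$, the *hub*, such that $R(s)=W$. In a hub model, each player can reach any state in two moves. Say that $\gamma$ *marks* $w$ if $\gamma$ is true at $(w,w)$, and put
$$\gamma^l:=\blacklozenge\blacklozenge(I\wedge\gamma),\qquad\gamma^r:=\Diamond\Diamond(I\wedge\gamma).$$
At a pair $(w,v)$ of a hub model, $\gamma^l$ is true iff $\gamma$ marks $w$, and $\gamma^r$ is true iff $\gamma$ marks $v$. The following formulas will take the place of variables:
$$\rho_0:=\blacksquare\blacksquare\Diamond I,\qquad \rho_{k+1}:=\rho_k\vee\blacklozenge\big(\neg I\wedge\neg\rho_k^r\wedge\Box(\rho_k^l\vee\Diamond I)\big),$$
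$$\pi_k:=\rho_k\wedge\neg\rho_{k-1},\qquad\gamma_k:=\neg\rho_N\wedge\Diamond\pi_k^l\qquad(1\le k\le N).$$

Let $X_k$ be the set marked by $\rho_k$ in a hub model. Then $X_0$ consists of the states adjacent to all states. A state $w\notin X_k$ belongs to $X_{k+1}$ iff

$(*)$ $w$ has a neighbour $v\notin X_k\cup\{w\}$ that is adjacent to every neighbour of $w$ outside $X_k$.

On a board, this is the removal of corners familiar from cops and robber [18].

Put $g:=\bigvee_k\gamma_k$. For $\delta\in\{\rightarrow,\uparrow\}$, put
$$\Box_\delta\varphi:=\bigwedge_{k\prec_\delta k'}\big(\gamma_k^l\to\Box(\gamma_{k'}^l\to\varphi)\big),\qquad\Diamond_\delta\varphi:=\neg\Box_\delta\neg\varphi.$$
In a hub model, $\Box_\delta$ moves the first player along the relation $R_\delta$. This consists of the pairs $(w,w')\in R$ such that $\gamma_k$ marks $w$ and $\gamma_{k'}$ marks $w'$ for some $k\prec_\delta k'$.

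Let $\varphi_{\mathbb T}$ be the conjunction of the following two groups.

**Group 1 (Hub):**

- (H1) $I\wedge\Diamond I\wedge\Box\Box\blacklozenge I$
- (H2) $\Box\blacksquare(I\to\Box\Diamond I)$

**Group 2 (Grid):**

- (G1) $\Diamond\gamma^l_{(d_0,0)}$
- (G2) $\Box\bigwedge_{k\ne k'}\neg(\gamma_k^l\wedge\gamma_{k'}^l)$
- (G3) $\Box\big(g^l\to\bigwedge_\delta(\Diamond_\delta\top\wedge\blacklozenge\Box_\delta I)\big)$
- (G4) $\Box\big(g^l\to\blacklozenge(\Box_\rightarrow\Box_\uparrow I\wedge\Box_\uparrow\Box_\rightarrow I)\big)$

**Lemma 3.** If $\mathbb T$ has an anchored tiling, then $\varphi_{\mathbb T}$ is satisfiable on a countable board.

*Proof.* Let $\tau$ be an anchored tiling. Let $\kappa(x,y)\in\{1,\dots,N\}$ be the code $(\tau(x,y),\,x+2y\bmod5)$. The board $\mathfrak B_\tau$ has a hub $z$, *grid states* $(x,y)\in\mathbb N^2$, and *tail states* $(x,y,m)$ for $1\le m\le\kappa(x,y)$. Its edges are the loops, the edges from $z$ to all states, the usual edges of the grid, and the paths
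$$(x,y,1)-(x,y,2)-\dots-(x,y,\kappa(x,y))-(x,y).$$

We claim that $X_k=\{z\}\cup\{(x,y,m):m\le k\}$. This holds for $k=0$, since every state other than $z$ has finitely many neighbours. Assume it for $k$. The graph outside $X_k$ has no triangles. So $(*)$ holds iff $w$ has exactly one neighbour outside $X_k\cup\{w\}$. Grid states have at least two such neighbours, and so have tail states with $m>k+1$. Tail states with $m=k+1$ have exactly one. This proves the claim.

It follows that $\pi_k$ marks exactly the tail states with $m=k$, and $\gamma_k$ marks exactly the grid states with code $k$. Staying put and stepping right, up, down and left change $x+2y$ by $0,1,2,3,4$ modulo $5$, respectively. Hence $R_\rightarrow$ and $R_\uparrow$ are exactly the right and up steps of the grid. Both groups are therefore true at $(z,z)$. ∎

**Lemma 4.** Suppose that $\varphi_{\mathbb T}$ is true at $(s,t)$ in some model. Then $s=t$, and the submodel generated by $s$ is a hub model with hub $s$. Moreover, there are an anchored tiling $\tau$ and states $w_0,w_1,\dots$ of this submodel such that $R_\rightarrow(w_x)=\{w_{x+1}\}$ and $w_x$ is marked by some $\gamma_{(\tau(x,0),a)}$.

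*Proof.* By (H1), we have $s=t$, $s\in R(s)$ and $R(R(s))\subseteq R(s)$. By (H2), $R$ is symmetric on $R(s)$. This gives the hub model, and we work inside it.

Let $G$ be the set marked by $g$. By (G2), each member of $G$ has a unique code. By (G3), $R_\rightarrow$ and $R_\uparrow$ are total functions $f_\rightarrow,f_\uparrow:G\to G$, and by (G4) they commute. By (G1), some $w_0\in G$ has code $(d_0,0)$. Let $\tau(x,y)$ be the tile in the code of $f_\rightarrow^xf_\uparrow^y(w_0)$, and let $w_x=f_\rightarrow^x(w_0)$. By the definition of $\prec_\delta$, the map $\tau$ is an anchored tiling. ∎

Theorem 1 follows from Lemmas 3 and 4.

## 4 Non-axiomatizability of Schemata with Equality

A letter can be used to require that a certain path is finite. This adds one quantifier to the complexity of the tiling problem.

**Theorem 2.** Suppose that an equality link of $\mathfrak s$ intersects the sort of a letter $P$ with $|S(P)|\ge2$. Let $\mathcal C$ be any class of frames that contains all countable boards. Validity on $\mathcal C$ is $\Pi^0_2$-hard for variable-free schemata whose only letter is $P$.

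Call a deterministic Turing machine *total* if it halts on all inputs $1^m$ with $m\ge1$. Totality is $\Pi^0_2$-complete. The next lemma is the usual simulation of machines by tiles, and it is proved in Appendix A.

**Lemma 5.** From a machine $M$ one can compute a tiling system $\mathbb T$ and a set $B\subseteq D$ with the following properties.

1. If $M$ is total, then every anchored tiling has $\tau(x,0)\in B$ for all $x$.
2. If $M$ is not total, then some anchored tiling has $\tau^{-1}(B)=\{(0,0),\dots,(\ell,0)\}$ for some $\ell$.

Rename the agents so that $\{1,2\}\in E$ and $1\in S(P)$, and fix $j\in S(P)\setminus\{1\}$. In the case of LHS itself, $j=2$. Let $A$ be the set of agents connected to agent $1$ by equality links alone. Put
$$\mathrm{Col}:=\{\pi_k,\gamma_k:1\le k\le N\},\qquad\beta:=\bigvee\{\gamma_{(d,a)}:d\in B,\ a\in\mathbb Z_5\}.$$
We call the members of $\mathrm{Col}$ *colours*. Let $\theta_M$ be the conjunction of $\varphi_{\mathbb T}$ and two further groups.

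**Group 3 (Bounded degree):**

- (D1) $\Box\big(I\vee\bigvee_{c\in\mathrm{Col}}c^l\big)$
- (D2) $\Box\big(I\vee\bigwedge_{c\in\mathrm{Col}}\blacklozenge\Box(c^l\to I)\big)$

**Group 4 (Increasing chain):**

- (C1) $\bigwedge\{I_{ii'}:\{i,i'\}\in E,\ \{i,i'\}\subseteq A\}$
- (C2) $\Box\big(\beta^l\to(\Box_j(P\to\Box_\rightarrow P)\wedge\Diamond_j(\neg P\wedge\Box_\rightarrow P))\big)$

Evaluated with both players at the hub, Group 3 says that every other state has a colour and has at most one neighbour of each colour. To read (C2), fix an initial tuple $\bar s$ and a formula $\psi$ that replaces $P$. For $w\in R(s_1)$, put
$$Y(w):=\{v\in R(s_j):\psi\text{ is true at }\bar s\text{ with agent 1 moved to }w\text{ and agent }j\text{ moved to }v\}.$$
Given $\varphi_{\mathbb T}$, the instance of (C2) says that $Y(w)\subsetneq Y(f_\rightarrow(w))$ whenever $\beta$ marks $w$.

**Lemma 6.** If $M$ is not total, then some instance of $\theta_M$ is satisfiable on a countable board.

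*Proof.* Take $\tau$ and $\ell$ as in Lemma 5(2), and place all agents at the hub $z$ of $\mathfrak B_\tau$. Then $\varphi_{\mathbb T}$ and (C1) are true. Each state other than $z$ has exactly one colour, and $z$ has none. The neighbours of a state $w\ne z$, including $w$ itself and excluding $z$, have pairwise different colours. This is because the grid states among them have different residues, and the tail states among them have different last coordinates. So Group 3 is true.

For $x\le\ell+1$, let $p^1_x$ and $p^j_x$ be true only at $(x,0)$. Replace $P$ by
$$\psi:=\bigvee_{x'<x\le\ell+1}(p^1_x\wedge p^j_{x'}).$$
Then $Y((x,0))=\{(x',0):x'<x\}$ for $x\le\ell+1$. Since $\beta$ marks only $(0,0),\dots,(\ell,0)$, (C2) is true. ∎

For the converse we use Gaifman's locality theorem [10] in the following form. For every relational first-order formula with two free variables there is a radius $r$ such that, within any one structure, its truth at $(w,v)$ depends only on the isomorphism type of the substructure induced on the elements at distance at most $r$ from $\{w,v\}$, with $w$ and $v$ distinguished.

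**Lemma 7.** If $M$ is total, then no instance of $\theta_M$ is satisfiable.

*Proof.* Suppose that the instance with $\psi$ in place of $P$ is true at $\bar s$. By (C1), all agents of $A$ are at $s:=s_1$. Take $w_0,w_1,\dots$ from Lemma 4. By Lemma 5(1), $\beta$ marks every $w_x$. Hence
$$Y(w_0)\subsetneq Y(w_1)\subsetneq Y(w_2)\subsetneq\cdots.\tag{1}$$
No equality link joins $A$ to its complement, and $\psi$ has no letters. By Lemma 1, $\psi$ is equivalent to a Boolean combination of finitely many $A$-formulas and formulas that involve no agent of $A$.

(a) Suppose that $j\notin A$. Then $Y(w)$ is determined by the truth values of these $A$-formulas when agent 1 is at $w$ and the other agents of $A$ are at $s$. So $Y$ takes only finitely many values, contrary to (1).

(b) Suppose that $j\in A$. The formulas that involve no agent of $A$ now have fixed truth values. So we may assume that $\psi$ is an $A$-formula, and evaluate it in the hub model generated by $s$.

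Let $\mathfrak A$ be the first-order structure on $R(s)\setminus\{s\}$ given by $R$ and the finitely many variables of $\psi$. Take the standard first-order translation of $\psi$, with $s$ as a parameter for the agents other than $1$ and $j$. Split every quantifier into the case of $s$ and the case of an element of $\mathfrak A$. Since $s$ is related in both directions to every state, each atom mentioning $s$ can be replaced by a truth value. This gives a first-order formula $\alpha$ such that, for $w,v\ne s$,
$$v\in Y(w)\iff\mathfrak A\models\alpha[w,v].$$

Let $r$ be a locality radius for $\alpha$. By Group 3, $\mathfrak A$ has degree at most $2N$. So its balls of radius $2r+1$ have size at most some $b$, and its pointed balls of radius $r$ have finitely many isomorphism types.

Suppose that $w$ and $w'$ have isomorphic pointed $r$-balls. If $v$ is at distance greater than $2r+1$ from both, then $(w,v)$ and $(w',v)$ have isomorphic $r$-neighbourhoods. Thus $Y(w)$ and $Y(w')$ differ in at most $2b+1$ states, where the extra one accounts for $s$.

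By (1), the $w_x$ are distinct, so infinitely many of them lie in $\mathfrak A$ and have the same type of $r$-ball. Choose two of these with $x'-x>2b+1$. By (1), $|Y(w_{x'})\setminus Y(w_x)|\ge x'-x$, a contradiction. ∎

By Lemmas 6 and 7, $\neg\theta_M$ is valid on $\mathcal C$ iff $M$ is total. This proves Theorem 2.

For two agents, the variable-free schemata with letters of sort $\{1,2\}$ that are true under all interpretations form the logic of *squares with a diagonal* [16].

**Corollary 1.** The substitution core of LHS is $\Pi^0_2$-complete, and so it is not recursively axiomatizable. It lies strictly between the logic of all squares with a diagonal and the logic of finite squares with a diagonal.

*Proof.* Valid formulas are r.e. by the first-order translation, so valid schemata are $\Pi^0_2$. Hardness is Theorem 2. The inclusions follow from Proposition 1. They are strict because the first logic is r.e. and the second is co-r.e. ∎

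## 5 Axiomatization and Decidability without Equality

We first extend the positive results of [6]. We use two theorems of Gabbay and Shehtman [9] (see also [7, Chaps. 5 and 6]):

- $\mathsf{K\times K}$ is the least normal bimodal logic containing (Com) and (CR).
- Every formula outside $\mathsf{K\times K}$ is refuted in a product of two finite frames.

**Theorem 3.** If all components of $\mathfrak s$ are small, then $\mathrm{Sch}(\mathfrak s)$ is the set of theorems of $\mathbf S$. Moreover, every non-theorem has an instance with a finite countermodel, and $\mathrm{Sch}(\mathfrak s)$ is decidable.

*Proof.* Soundness was noted above. Let $\theta$ be a non-theorem. Then some clause $\theta_1\vee\dots\vee\theta_t$ of its normal form from Lemma 1 is a non-theorem, and so is each $\theta_b$. By Lemma 2 and Proposition 1(3), it suffices to falsify each $\theta_b$ in a finite model under some interpretation.

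For a component with one agent, this is completeness and the finite model property of $\mathsf K$. So let the component be $\{1,2\}$, and let $d$ be the modal depth of $\theta_b$. Let $\chi$ be the conjunction of all schemata
$$\Box_1^a\Box_2^c(\lambda\to\Box_j\lambda)\qquad(a,c\le d),$$
where $j\in\{1,2\}$ and $\lambda$ is an atom of $\theta_b$, or the negation of one, that does not involve $j$. By (R) with $\alpha=\bot$, and by (Nec), $\chi$ is a theorem. Hence $\chi\to\theta_b$ is not.

Regard its variables and letters as ordinary variables of $\mathsf{K\times K}$. Since $\mathbf S$ contains the axioms and rules of that logic, $\chi\to\theta_b\notin\mathsf{K\times K}$. So $\chi\wedge\neg\theta_b$ is true at a point $(x_0,y_0)$ of a model on a finite product $F_1\times F_2$.

Take the disjoint union of $F_1$ and $F_2$, and interpret the atoms as follows. Letters of sort $\{1,2\}$ keep their extensions. An atom involving only agent 1 is true at $x\in F_1$ iff it was true at $(x,y_0)$. An atom involving only agent 2 is true at $y\in F_2$ iff it was true at $(x_0,y)$. By $\chi$, the old and new values agree at every $(x,y)$ reachable by at most $d$ moves of each agent. Hence $\theta_b$ is false at $(x_0,y_0)$.

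Finally, we can enumerate both the theorems and the schemata having an instance with a finite countermodel. This gives decidability. ∎

**Proposition 2.** In any signature, let $\theta$ involve only agents of components without equality links. Then $\theta$ is valid iff it is true in all finite models under all interpretations. In particular, validity of such schemata is $\Pi^0_1$.

*Proof.* The instances of $\theta$ are formulas of the signature $(n,\emptyset,\emptyset)$. By Theorem 3, each of them is valid or has a finite countermodel. Now apply items 2 and 3 of Proposition 1. ∎

The hypothesis of Theorem 3 cannot be weakened to allow a wide component.

**Theorem 4.** If $\mathfrak s$ has a wide component, then validity is $\Pi^0_1$-hard for the variable-free schemata of that component. One letter whose sort has at least three agents suffices, and so do two letters whose sorts are distinct overlapping pairs.

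A wide component contains letters of one of these two forms. After renaming the agents, we thus have letters $P$ and $Q$, possibly equal, with $\{1,2\}\subseteq S(P)$ and $\{2,3\}\subseteq S(Q)$.

A tiling is *periodic* if, for some $a\ge1$, it satisfies $\tau(x+a,y)=\tau(x,y)=\tau(x,y+a)$ for all $x,y$. The existence of a periodic tiling, with no anchoring condition, is $\Sigma^0_1$-complete [12] (see also [4, Sect. 3.1]). Let $D=\{1,\dots,m\}$, and put
$$T_d:=\Diamond_2^{\,d}P\quad(1\le d\le m),\qquad C_e:=\Diamond_2^{\,m+1+e}Q\quad(0\le e\le m+1).$$
Agent 1 will choose a column and agent 2 a row. Agent 3 will pass information from one column, or one row, to the next. Let $\eta_{\mathbb T}$ be the conjunction of the following groups.

**Group 5 (Dependencies):**

- (P1) $\Diamond_1\Diamond_2\Diamond_3\top\wedge\Box_1\Box_2\Box_3\bigvee_d\big(T_d\wedge\bigwedge_{d'\ne d}\neg T_{d'}\big)$
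- (P2) $\Box_1\Box_2\bigwedge_d(\Diamond_3T_d\to\Box_3T_d)\wedge\Box_2\Box_3\bigwedge_e(\Diamond_1C_e\to\Box_1C_e)$

**Group 6 (Next column and next row):**

- (N1) $\Box_1\Diamond_3\Box_2\bigwedge_d\big(T_d\to\bigvee_{(d,d')\in H}C_{d'}\big)$
- (N2) $\Box_3\Diamond_1\Box_2\bigwedge_d(C_d\to T_d)$
- (N3) $\Box_1\Box_2\Diamond_3C_0\wedge\Box_1\Box_3\Diamond_2C_{m+1}$
- (N4) $\Box_1\Box_3\bigwedge_d\big(\Diamond_2(C_0\wedge T_d)\to\Box_2(C_{m+1}\to\bigvee_{(d,d')\in U}T_{d'})\big)$

Here $d,d'$ range over $D$, and $e$ ranges over $0,\dots,m+1$.

**Lemma 8.** If $\mathbb T$ has a periodic tiling, then $\eta_{\mathbb T}$ is true at some tuple of a finite model under some interpretation.

*Proof.* View the tiling as a map $\tau:\mathbb Z_a^2\to D$. Take a root $o$ and states $(x,c)$ with $x\in\mathbb Z_a$ and $0\le c\le2m+2$. The edges are $o\to(x,0)$ and $(x,c)\to(x,c+1)$.

Make $P$ true when agent 1 is at some $(x,0)$ and agent 2 is at some $(y,\tau(x,y))$. Make $Q$ true when agent 3 is at some $(z,0)$ and agent 2 is at some $(y,m+1+e)$, where one of the following holds:

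- $e=\tau(z,y)$;
- $e=0$ and $y=z$;
- $e=m+1$ and $y=z+1$.

If $P=Q$, take the union of the two sets. They do not interfere, since they use different values of $c$ for agent 2.

With the three agents at $(x,0),(y,0),(z,0)$, the schemata $T_d$, $C_d$, $C_0$ and $C_{m+1}$ say that $\tau(x,y)=d$, $\tau(z,y)=d$, $y=z$ and $y=z+1$, respectively. Place all agents at $o$. Then (N1) is witnessed by $z=x+1$ and (N2) by $x=z$. The other conjuncts are immediate from this description. ∎

**Lemma 9.** If $\eta_{\mathbb T}$ is true at some tuple of a finite model under some interpretation, then $\mathbb T$ has a periodic tiling.

*Proof.* Let $X,Y,Z$ be the sets of successors of the positions of agents $1,2,3$. The other agents never move. By Group 5, these sets are non-empty. On $X\times Y\times Z$, the $T_d$ define a function $t:X\times Y\to D$, and each $C_e$ is a relation between $Y$ and $Z$.

Given $x\in X$, choose $z$ by (N1). For this $z$, choose $f(x)\in X$ by (N2). Then $(t(x,y),t(f(x),y))\in H$ for every $y\in Y$.

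Given $y\in Y$, use (N3) to choose $z$ with $C_0(y,z)$, and then $h(y)\in Y$ with $C_{m+1}(h(y),z)$. By (N4), $(t(x,y),t(x,h(y)))\in U$ for every $x\in X$.

Since $X$ and $Y$ are finite, $f$ and $h$ have periodic points $x_0$ and $y_0$. The map $(k,k')\mapsto t(f^k(x_0),h^{k'}(y_0))$ is a periodic tiling. ∎

By Proposition 2 and these two lemmas, $\neg\eta_{\mathbb T}$ is valid iff $\mathbb T$ has no periodic tiling. This proves Theorem 4.

**Corollary 2.** The substitution core of LHS⁻ is $\mathsf{K\times K}$. For $n\ge3$ agents without equality, the core is the logic of products of $n$ finite frames, and already its one-letter fragment is $\Pi^0_1$-complete.

*Proof.* A product of $n$ finite frames is a generated subframe of the $n$-th power of their disjoint union. So Proposition 2 identifies the core with the logic of finite products. For $n=2$ this logic is $\mathsf{K\times K}$. For $n\ge3$, apply Theorem 4. ∎

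## 6 Classification Theorem

Let $\mathrm{TT}$ be the class of sets that are truth-table reducible to the halting problem. It contains $\Sigma^0_1\cup\Pi^0_1$ and is contained in $\Delta^0_2$.

**Theorem 5.** Let $\mathfrak s$ be any signature. Over the class of all frames, $\mathrm{Sch}(\mathfrak s)$ has the following complexity.

| Components of $\mathfrak s$ | $\mathrm{Sch}(\mathfrak s)$ |
|---|---|
| All are small | decidable |
| Some are equational; none is wide or mixed | $\Sigma^0_1$-complete |
| Some are wide; none is equational or mixed | $\Pi^0_1$-complete |
| Some are equational and some are wide; none is mixed | $\mathrm{TT}$-complete |
| Some are mixed | $\Pi^0_2$-complete |

All lower bounds hold for variable-free schemata.

*Proof.* The first row is Theorem 3.

(1) *The last row.* Since valid formulas are r.e., $\mathrm{Sch}(\mathfrak s)$ is always $\Pi^0_2$. A mixed component has a chain of overlapping links that starts with an equality link and ends with a letter link. Two consecutive links of this chain are of different kinds, so Theorem 2 applies.

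(2) *The other upper bounds.* By Lemmas 1 and 2, we can compute from $\theta$ schemata $\theta_{ab}$, each belonging to one component, such that
$$\theta\text{ is valid}\iff\text{for every }a\text{ there is }b\text{ such that }\theta_{ab}\text{ is valid}.$$
In a small component, validity is decidable by Theorem 3, applied to the signature that keeps only the letters of that component and has no equality links. In a wide component, validity is $\Pi^0_1$ by Proposition 2.

In an equational component, every letter has a sort $\{i\}$, and the truth of an $\{i\}$-formula depends only on $s_i$. So a schema is valid iff the formula obtained by replacing its letters with fresh variables is valid. This is a $\Sigma^0_1$ condition. The upper bounds in the three middle rows follow.

(3) *The other lower bounds.* Theorems 1 and 4 give the second and third rows. For the fourth, take a truth-table reduction to the halting problem, and write each of its conditions in conjunctive normal form. Each clause is a finite disjunction of halting and non-halting statements. It is therefore, effectively, the disjunction of one $\Sigma^0_1$ statement and one $\Pi^0_1$ statement.

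By Theorems 1 and 4, these statements are equivalent to the validity of a variable-free schema $\theta'$ of an equational component and a variable-free schema $\theta''$ of a wide component, respectively. By Lemma 2, the clause holds iff $\theta'\vee\theta''$ is valid. The conjunction of these schemata over all clauses gives a many-one reduction. ∎

**Corollary 3.** $\mathrm{Sch}(\mathfrak s)$ is decidable iff all components are small. It is recursively axiomatizable iff every component is small or equational.

For example, consider several seekers and one hider. With an equality constant between each seeker and the hider, the valid formulas are r.e. Now drop these constants, and instead allow for each seeker a letter that stands for formulas about that seeker and the hider. The valid schemata are decidable for one seeker and $\Pi^0_1$-complete for two or more. With both the constants and the letters, they are $\Pi^0_2$-complete.

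## 7 Conclusion

*Summary.* The undecidability theorem of [6] needs neither propositional variables nor directed edges. The positive results of [6] extend from formulas to schemata exactly when there is no equality and the letter links are disjoint pairs. For unrestricted letters, LHS⁻ yields $\mathsf{K\times K}$, its versions with three or more agents yield $\Pi^0_1$-complete logics, and LHS yields a $\Pi^0_2$-complete logic.

*Related Work.* The closest results are the undecidability theorems for LHS in [6,17], whose reductions use propositional variables. Hampson, Kikot and Kurucz [13] proved the undecidability of $\mathsf{K\times K}$ with a diagonal, using variables that range over sets of pairs. Schematic validity has been studied for public announcement logic [15], and its axiomatizability has been raised as a problem for sabotage logic [1].

Several ingredients of our proofs are borrowed. The hub is a spy point in the sense of [3], as in [6]. Replacing variables by paths of different lengths is a standard device [5]; on boards we measure these lengths with the corners of [18]. Lemma 7 rests on the familiar stability of graphs of bounded degree [19].

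Equality-free formulas define finite unions of rectangles, which are the admissible sets of the tensor products studied in [8]. The identification with finite products in Proposition 2 and Corollary 2 should be read as a variant of that work. Theorem 3 combines the normal form of [6] with the results of [9], and by [11] its decision procedure cannot be made elementary in general.

Hirsch, Hodkinson and Kurucz [14] showed that $\mathsf{K\times K\times K}$ is undecidable and is not determined by finite products. That logic is r.e., unlike the core in Corollary 2. What the classification needs from Theorem 4 is hardness over finite models with a single ternary letter or two overlapping binary ones.

*Further Directions.* Theorems 1 and 2 hold on boards, but we have proved the full classification only for the class of all frames. Its counterpart for boards remains to be determined. Also, the instances in Lemma 6 use arbitrarily many variables. We do not know the complexity of the valid schemata of LHS when instances may use only a fixed finite set of variables.

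## Appendix A: Proof of Lemma 5

Let $M$ have state set $Z$, tape alphabet $\Gamma$ and blank symbol $\sqcup$. Its tape has cells $0,1,\dots$, and it never moves left of cell $0$. We write configurations as infinite words over $\Delta=\Gamma\cup(Z\times\Gamma)$, with an extra symbol $\#$ in position $-1$. On input $1^m$, the initial configuration is $\#\,h\,1^m\sqcup\sqcup\cdots$, where $h$ is the initial state paired with an end marker.

From $M$ we can compute a function $F$ such that, for each non-halting configuration $c$, the next configuration has $F(c_{x-1},c_x,c_{x+1})$ in cell $x$.

The tiles are the tuples $(a,b,c,\varepsilon)\in(\Delta\cup\{\#\})\times\Delta\times\Delta\times\{0,1\}$ that contain no halting state. If $\varepsilon=1$, we also require $abc$ to be one of
$$\#h1,\quad h11,\quad h1{\sqcup},\quad111,\quad11{\sqcup},\quad1{\sqcup}{\sqcup},\quad{\sqcup}{\sqcup}{\sqcup}.$$
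The remaining data are as follows.

- $H$ relates $(a,b,c,\varepsilon)$ to every tile $(b,c,c',\varepsilon)$.
- $U$ relates $(a,b,c,\varepsilon)$ to every tile $(a',F(a,b,c),c',0)$, subject to $a'=\#$ whenever $a=\#$.
- $d_0=(\#,h,1,1)$.
- $B$ consists of the tiles with $\varepsilon=1$ other than $(\sqcup,\sqcup,\sqcup,1)$.

For item 2, suppose that $M$ has an infinite run $c^0,c^1,\dots$ on $1^m$. Put $\tau(x,y)=(c^y_{x-1},c^y_x,c^y_{x+1},\varepsilon)$, where $\varepsilon=1$ iff $y=0$. This is an anchored tiling with $\tau^{-1}(B)=\{(0,0),\dots,(m+1,0)\}$.

For item 1, suppose that $\tau$ is anchored and $\tau(x,0)\notin B$ for some $x$. By the definition of $H$, all tiles of row $0$ have $\varepsilon=1$, so the triple ${\sqcup}{\sqcup}{\sqcup}$ occurs there. By the list of permitted triples, row $0$ spells the initial configuration on some input $1^m$ with $m\ge1$. Every tile of column $0$ begins with $\#$. By induction, row $y$ spells the $y$-th configuration of the run on $1^m$. No tile contains a halting state, so this run is infinite and $M$ is not total. ∎
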